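# Making Minimax Linear Estimates Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented minimax linear estimator of Hirshberg and Wager solves a new weighting problem for each estimand. Its estimates for two disjoint subpopulations therefore need not sum to its estimate for their union. We ask what it costs to require linearity in the estimand, and answer the question for every bounded convex regression model. With outcomes missing at random and an unknown propensity score, the minimax mean squared error under this requirement has the same polynomial order as $1/n+w_n^2$. Here $w_n$ is the accuracy with which $n$ features, learned from $n$ observations, can approximate the regression function. Thus no estimator that adds up improves polynomially on least squares with learned features. For shallow ReLU networks in dimension $d\ge4$, adding up inflates the risk by a factor $n^{(d-3)/(2d)+o(1)}$. For some models that are far from every reproducing kernel ball, the cost is at most polylogarithmic. The proof rests on a decomposition of an arbitrary prior into components that can be selected from data and that nearly satisfy a Poincaré inequality after smoothing.

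## 1 Introduction

Consider $n$ independent units with covariates $X_i\sim\mu$. The outcome of unit $i$ has conditional mean $m(X_i)$ and is recorded when an indicator $W_i$ equals one. We are interested in the family of estimands

$$\psi_g(m)=\int g\,m\,d\mu,\qquad g\in L_2(\mu).$$

These are linear in $g$. We call an estimator *additive* if, on every data set, $g\mapsto\hat\psi(g)$ is linear too. Our main result determines how accurate an additive estimator can be when $m$ lies in a given convex class $\mathcal F$.

**Example 1 (Subgroup totals).** If $g$ is the indicator of a subgroup, additivity makes the entries of a table of estimated totals agree with its margins.

**Example 2 (Comparing policies).** If $g$ is the difference between the densities induced by two policies, additivity makes estimated contrasts sum to zero around a cycle. Without it, the estimated ranking of three policies can be circular.

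### 1.1 Linearity in the Outcomes and in the Estimand

For absolutely convex $\mathcal F$ and a pilot estimate $\hat m$, the estimator of Hirshberg and Wager (2021) is

$$\hat\psi_{AML}(g)=\frac1n\sum_i\big[g(X_i)\hat m(X_i)+\hat\gamma_iW_i(Y_i-\hat m(X_i))\big],$$

$$\hat\gamma=\arg\min_\gamma\ \sup_{f\in\mathcal F}\Big[\frac1n\sum_i(\gamma_iW_i-g(X_i))f(X_i)\Big]^2+\frac1{n^2}\sum_i\gamma_i^2 .$$

They prove that it is efficient under Donsker conditions, with no smoothness required of $g$ or of the propensity score $e$.

The parametric rate also holds uniformly. In the setting of Section 1.3, if $\mathcal F$ has a finite uniform entropy integral, then even with $\hat m=0$,

$$\mathbb E\big(\hat\psi_{AML}(g)-\psi_g(m)\big)^2\le C_{\mathcal F}\|g\|_\mu^2/n.\tag{1}$$

To see this, note that the minimized objective bounds the conditional mean squared error for $n^{-1}\sum_i g(X_i)m(X_i)$. Evaluate the objective at $\gamma_i=g(X_i)/e(X_i)$ and apply the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1).

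When $\mathcal F$ is a ball in a reproducing kernel Hilbert space (RKHS), the weights are linear in $g$, and the correction amounts to a ridge regression (Kallus, 2020). For other classes, such as the convex hulls that Hirshberg and Wager use in practice, the weights need not be linear in $g$. We ask when a guarantee like (1) is compatible with additivity, and what replaces it when it is not.

### 1.2 Definitions

We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $|\cdot|$ for the Euclidean norm of a vector or tensor. The letter $G$, with or without indices, denotes a standard Gaussian vector, and $P_uh(\theta)=\mathbb Eh(\theta+\sqrt uG)$. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$. Procedures may be randomized. To avoid questions of measurability, covariate distributions have finite support, of arbitrary size.

A *feature learner* sees $n$ independent pairs $(X_i,m(X_i)+\varepsilon_i)$, with $X_i\sim\mu$ and independent standard normal noise. It returns a linear space $\hat V$ of functions, of dimension at most $n$. The *learnable width* $w_n$ of $\mathcal F$ is defined by

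$$w_n^2=\inf_{\hat V}\ \sup_{\mu,\ m\in\mathcal F}\ \mathbb E\inf_{f\in\hat V}\|m-f\|_\mu^2 .$$

The learner is not asked to estimate the coefficients of $f$.

### 1.3 Setting

Let $\mathcal F$ be a class of functions from an arbitrary set $\mathcal X$ to $[-1,1]$. We observe independent triples with

$$X_i\sim\mu,\qquad W_i\mid X_i\sim\mathrm{Bernoulli}(e(X_i)),\qquad Y_i=W_i(m(X_i)+\varepsilon_i),$$

where $\varepsilon_i$ is independent standard normal noise. The distribution $\mu$ is known. The functions $m\in\mathcal F$ and $e:\mathcal X\to[1/4,1]$ are unknown.

Every additive estimator has the form $\hat\psi(g)=\psi_g(\tilde m)$ for a single fitted function $\tilde m$, which need not lie in $\mathcal F$. The additive minimax risk is therefore

$$\rho_n=\sup_\mu\ \inf_{\tilde m}\ \sup_{e,\ m\in\mathcal F,\ \|g\|_\mu\le1}\mathbb E\big(\psi_g(\tilde m)-\psi_g(m)\big)^2 .$$

We compare $\rho_n$ and $w_n^2$ with the parametric rate through

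$$\Pi_n=1+\max_{k\le n}k\rho_k,\qquad \Omega_n=1+\max_{k\le n}kw_k^2 .$$

**Theorem 1.** *Let $\mathcal F$ be convex. For every $\eta>0$ and $n\ge2$,*

$$c_\eta n^{-\eta}\,\Omega_n\ \le\ \Pi_n\ \le\ C\,\Omega_n\log^4n,$$

*where $C$ is universal and $c_\eta>0$ depends only on $\eta$. In particular, $\rho_n\le n^{-1+o(1)}$ if and only if $w_n^2\le n^{-1+o(1)}$. If $\mathcal F$ has more than one element and $w_n=n^{-\beta+o(1)}$, then $\rho_n=n^{-\min(1,2\beta)+o(1)}$.*

**Remark 1.** The upper bound is attained by learning nearly $n$ features on one part of the sample and running almost unpenalized least squares on another, repeating on the region of high leverage. The theorem is thus a counterpart to that of Donoho (1994). For one functional over a convex class, estimators that are affine in the outcomes are nearly minimax. For all functionals at once, the same is true after the features have been learned.

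**Remark 2.** The cost arises because $e$ is unknown. If $e$ is known, inverse probability weighting is additive and has risk $O(1/n)$ for every $\mathcal F$.

**Remark 3.** The theorem concerns the worst case over $\mu$, and it leaves a factor $n^{o(1)}$ undetermined. It makes no claim about the computational cost of learning the features.

### 1.4 Comparison with Plug-in and Doubly Robust Estimation

Many alternatives to $\hat\psi_{AML}$ are additive, provided that their pilots, bases and tuning parameters do not depend on $g$. They include augmented inverse probability weighting, the series estimators of Newey and Robins (2018), and the undersmoothed lasso of van der Laan et al. (2019). The lower bound in Theorem 1 applies to all of them.

Bickel and Ritov (2003) studied estimators that are minimax for a function and can also be plugged efficiently into many functionals. We ask for no accuracy of $\tilde m$ as a function, so our obstruction is of a different kind. Kim et al. (2022), Cho et al. (2024) and Bruns-Smith et al. (2025) construct one fit that serves many targets, under conditions on the associated density ratios or influence functions. Hirshberg et al. (2019) analyze the RKHS case. Bruns-Smith et al. (2023) rewrite augmented balancing estimators as linear regressions, with coefficients that in general depend on the target. These results give sufficient conditions or representations. Theorem 1 gives matching bounds for an arbitrary convex model.

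### 1.5 Comparison with Minimax Linear Theory and Measure Decompositions

Recent work on balancing treats one estimand at a time. Kong (2025) gives conditions under which augmentation is unnecessary, and Gu et al. (2026) extend balancing to black-box learners. For prediction over an $\ell_1$ ball, Zhang (2013) shows that it is nearly optimal to use least squares on a fixed subspace and constrained least squares on its complement. We borrow that idea in Section 3.

Our lower bound has no coordinate structure to exploit, and must work with an arbitrary prior. Eldan (2020) and El Alaoui and Montanari (2022) decompose such a measure using Gaussian observations and bound the covariances of the components. We need a Poincaré inequality, and obtain it by retaining only part of what the observations reveal. Our potential function is the information bottleneck of Tishby et al. (1999), whose connection with maximal correlation is studied by Anantharam et al. (2013).

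## 2 From Additive Estimators to Learned Features

We connect $\rho_n$ and $w_n$ through a third quantity. For finite $S\subset\mathcal X$, let $\Theta_S\subset[-1,1]^S$ be the closure of the set of restrictions of $\mathcal F$ to $S$. With $Y=\theta+G$, define

$$\ell(S)=\inf_{a,A}\ \sup_{\theta\in\Theta_S}\mathbb E\,|\theta-a(Y)-A(Y)\theta|^2,\qquad \ell_n=\sup_{|S|\le n}\ell(S),$$

where $A(Y)$ is a matrix with zero diagonal. In words, noisy data are used to choose an affine rule that predicts each coordinate of $\theta$ from the exact values of the others.

The main task is to extract such a rule from an arbitrary additive estimator. This takes three steps.

**Step 1.** An estimator that is accurate for every $g$ has small bias in $L_2(\mu)$. Its expectation is essentially a polynomial of bounded degree in each $e(x)$. Extrapolating to $e(x)=0$ gives a smooth map $\Phi$, close to the identity on $\Theta_S$, whose $x$th coordinate does not depend on $\theta_x$.

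**Step 2.** We use $Y$ to split any prior on $\Theta_S$ into components that nearly satisfy a Poincaré inequality after smoothing. Once a component is shrunk slightly, $\Phi$ is close to a polynomial on it.

**Step 3.** Convexity lets us evaluate $\Phi$ at unequally weighted averages of independent draws from a component. A suitable contrast of the draws cancels the nonlinear terms. What remains is the mean Jacobian of $\Phi$, which has zero diagonal and serves as $A$.

### 2.1 Finite sample results

**Theorem 2.** *In the setting of Section 1.3:*

*(a) $nw_n^2\le10\,\ell_n$ for $n\ge1$.*

*(b) $n\rho_n\le C\,\Omega_n\log^4n$ for $n\ge2$.*

*(c) If $\mathcal F$ is convex, then $\ell_n\le C_\eta n^\eta\,\Pi_n$ for $n\ge1$ and $\eta>0$.*

The two inequalities of Theorem 1 follow immediately. For its last claim, the upper bound follows from (b), and a one-dimensional submodel gives $\rho_n\ge c/n$.

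It remains to consider $\beta<1/2$, where $\Pi_n=n^{1-2\beta+o(1)}$. Put $n'=\lceil n^{1+\eta}\rceil$. For large $n$, the maximum defining $\Pi_{n'}$ is attained at some $k>n$. Hence $\rho_n\ge\rho_k\ge(\Pi_{n'}-1)/n'$, and we let $\eta\to0$.

Step 2 is supplied by the following result, which does not involve $\mathcal F$.

**Theorem 3.** *Let $\theta$ have a finitely supported law on $[-1,1]^N$. Let $R$ be a positive integer, $u=3R^3$ and $0<\epsilon\le1$. There is a finite-valued randomized function $J$ of $Y=\theta+G$ such that, with probability at least $1-N2^{-R}/\epsilon$, the conditional law $\nu$ of $\theta$ given $J$ has the following property. If $Z\sim\nu*\mathcal N(0,u\,\mathrm{Id})$, then*

$$\operatorname{Var}h(Z)\le3u\,\mathbb E|\nabla h(Z)|^2+24\sqrt\epsilon\max_{\operatorname{supp}\nu}(P_uh)^2\tag{2}$$

*for every smooth $h$ such that $h$ and $\nabla h$ grow at most polynomially.*

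With $R$ of order $\log N$, the Poincaré constant is polylogarithmic, while $\epsilon$ and the failure probability can be smaller than any given power of $1/N$.

## 3 Convex Hulls of Dictionaries

Let $\mathcal F$ be the absolutely convex hull of a dictionary of functions bounded by one. Suppose that the $L_2(\mu)$ covering numbers of the dictionary grow polynomially, uniformly in $\mu$. Then $\mathcal F$ has a finite uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.6.9), so (1) holds.

**Proposition 4.** *Suppose in addition that, for some $\alpha>0$:*

*(i) for all $\mu$ and $k$, the dictionary lies within $L_2(\mu)$ distance $Ck^{-\alpha}$ of a space of dimension at most $k$;*

*(ii) for an increasing sequence of $N$ with bounded ratios, there are a set $S$ of $N$ points and a random $\phi\in\Theta_S$ with $|\phi|^2\le CN^{1-2\alpha}$ and $\mathbb E\phi\phi^\top\succeq cN^{-2\alpha}\mathrm{Id}$.*

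*Then $\rho_n=n^{-\min(1,\,1/2+\alpha)+o(1)}$.*

**Corollary 5.** *This conclusion holds for the dictionary $\{j^{-\alpha}\chi_j:j\ge1\}$, where $\chi_j$ are the Walsh functions. It holds with $\alpha=3/(2d)$ for the ReLU dictionary*

$$\big\{x\mapsto(\omega\cdot x-b)_+/(3\sqrt d):\ |\omega|=1,\ |b|\le2\sqrt d\big\}\quad\text{on }[0,1]^d.$$

For ReLU networks with $d\ge4$, the nonlinear dependence of $\hat\gamma$ on $g$ is therefore necessary for (1). In the Walsh example, the threshold $\alpha=1/2$ is that of square summability, the condition Hirshberg and Wager impose on the basis in their simulations.

One might guess that additivity is cheap only when $\mathcal F$ fits inside an RKHS ball of moderate radius with a bounded kernel. This is false. The learning of features cannot be dropped from Theorem 1, even to decide whether the rate is nearly parametric.

**Proposition 6.** *For every large power of two $N$, there is an absolutely convex class on $N$ points, bounded by one, with $\rho_n\le C\log^4n/n$ for all $n\ge2$. Yet any RKHS ball that contains it and has kernel bounded by one has radius at least $cN^{1/40}$. The constants are universal.*

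## Appendix A: Proof of the Lower Bound

### A.1 Proof of Theorem 3

We use two standard facts.

- If $G$ is independent of $V$, then $\mathrm I(V;V+\sqrt vG)\le\mathbb E|V|^2/(2v)$.
- Any law $Q$ on $\mathbb R^N$ can be coupled with the standard Gaussian law at mean squared distance at most $2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,\mathrm{Id}))$ (Talagrand, 1996).

For $0\le r\le R$, put $u_r=R+2R^2r$ and $\kappa_r=r/(2R)$. Given $\theta\sim\nu$ and a finite-valued $J$, with $G$ independent of both, define

$$\Delta_r(J)=\mathrm I(J;\theta+\sqrt{u_r}G)-\kappa_r\,\mathrm I(J;\theta),\qquad \mathcal D_r(\nu)=\sup_J\Delta_r(J).$$

Then $0\le\mathcal D_{r+1}\le\mathcal D_r\le N$. Write $\nu_J$ for the law of $\theta$ given $J$. Append to $J$ a variable that is nearly optimal for $\nu_J$ and apply the chain rule. This gives

$$\mathbb E\,\mathcal D_r(\nu_J)\le\mathcal D_r(\nu)-\Delta_r(J).\tag{3}$$

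**Replacing $J$ by a statistic.** Let $Y_0=\theta+\sqrt RG_0$, with $G_0$ independent of $(J,\theta)$. Draw $\hat J$ from the conditional law of $J$ given $Y_0$, using fresh randomness. We claim that

$$\Delta_r(\hat J)\ge\Delta_{r+1}(J).\tag{4}$$

The proof uses continuity of information under transport, in the spirit of Polyanskiy and Wu (2016).

Let $k=\mathrm I(J;\theta)$. The pairs $(\hat J,Y_0)$ and $(J,Y_0)$ have the same law, so

$$\mathrm I(\hat J;\theta,G_0)=\mathrm I(\hat J;Y_0)=\mathrm I(J;Y_0)\le k.$$

Hence $\mathrm I(\hat J;\theta)\le k$ and $\mathrm I(G_0;\hat J,\theta)=\mathrm I(G_0;\hat J\mid\theta)\le k$. Apply Talagrand's inequality conditionally on $(\hat J,\theta)$. We obtain a standard Gaussian $G_0'$, independent of $(\hat J,\theta)$, with $\mathbb E|G_0-G_0'|^2\le2k$.

With fresh $G_1,G_2$, set

$$Y'=\theta+\sqrt RG_0'+\sqrt{u_r-R}\,G_1,\qquad V=\sqrt R(G_0-G_0'),\qquad Y''=V+\sqrt2R\,G_2 .$$

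The sum $Y'+Y''$ is $Y_0$ plus independent Gaussian noise of variance $u_{r+1}-R$. Therefore

$$\mathrm I(J;\theta+\sqrt{u_{r+1}}G)=\mathrm I(\hat J;Y'+Y'')\le\mathrm I(\hat J;Y')+\mathrm I(\hat J,Y';Y'').$$

The first term on the right equals $\mathrm I(\hat J;\theta+\sqrt{u_r}G)$. By data processing, the second is at most $\mathrm I(V;Y'')\le k/(2R)$. Together with $\mathrm I(\hat J;\theta)\le k$, this proves (4).

**Iteration.** If $\mathcal D_{r+1}(\nu)\le\mathcal D_r(\nu)/2$, take $\hat J$ constant. Otherwise choose $J$ with $\Delta_{r+1}(J)>\mathcal D_r(\nu)/2$ and form $\hat J$ as above. In either case, using (3) and (4) in the second,

$$\mathbb E\,\mathcal D_{r+1}(\nu_{\hat J})\le\mathcal D_r(\nu)/2.$$

From $Y$ we can simulate $R$ conditionally independent observations with law $\mathcal N(\theta,R\,\mathrm{Id})$. Namely, take $Y+\sqrt R(G_j-\bar G)$, where $G_1,\dots,G_R$ are fresh and $\bar G$ is their mean. Use one in each round $r=0,\dots,R-1$, applying the construction to the law of $\theta$ given the earlier labels. The list $J$ of all labels satisfies $\mathbb E\,\mathcal D_R(\nu_J)\le N2^{-R}$.

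By Markov's inequality, it remains to show that $\mathcal D_R(\nu)\le\epsilon$ implies (2).

**The Poincaré inequality.** Let $\theta\sim\nu$ and $Z=\theta+\sqrt uG$. Since $u\ge u_R$, every $J$ as in the definition of $\mathcal D_R$ satisfies $\mathrm I(J;Z)\le\frac12\mathrm I(J;\theta)+\epsilon$.

Let $H(\theta)$ have mean zero and satisfy $|H|\le M$. Take a random sign $J$ with $\mathbb E[J\mid\theta]=\epsilon^{1/4}H/M$. The divergence of a sign with mean $z$ from a fair sign lies between $z^2/2$ and $z^2/2+z^4$. It follows that

$$\mathbb E\big(\mathbb E[H\mid Z]\big)^2\le\tfrac12\mathbb EH^2+3\sqrt\epsilon M^2.$$

Now take $H=P_uh-\mathbb Eh(Z)$ and $M=2\max_{\operatorname{supp}\nu}|P_uh|$. Then

$$\mathbb EH^2=\operatorname{Cov}\big(h(Z),\mathbb E[H\mid Z]\big)\le\tfrac12\operatorname{Var}h(Z)+\tfrac14\mathbb EH^2+\tfrac32\sqrt\epsilon M^2,$$

so $\mathbb EH^2\le\frac23\operatorname{Var}h(Z)+2\sqrt\epsilon M^2$. The Gaussian Poincaré inequality, applied given $\theta$, yields $\operatorname{Var}h(Z)\le\mathbb EH^2+u\,\mathbb E|\nabla h(Z)|^2$. The last two bounds give (2). ∎

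### A.2 Removing a coordinate from its own estimate

Fix $0<\eta<1/2$ and a set $S$ of $N$ points. In the rest of Appendix A, constants depend only on $\eta$. Put

$$n_0=\lfloor N^{1-\eta}\rfloor,\qquad t^2=1+N\rho_{n_0},\qquad K=\lceil3/\eta\rceil,\qquad L=\lceil4/\eta\rceil.$$

The next lemma uses polynomial extrapolation, a relative of the moment matching of Lepski et al. (1999).

**Lemma 7.** *There is a map $f^0:\mathbb R^S\to\mathbb R^S$ with $|f^0|\le CN^2$ such that $\Phi=P_{1/K}f^0$ satisfies*

$$\partial\Phi_x/\partial\theta_x\equiv0\ \text{ for all }x\in S,\qquad |\Phi(\theta)-\theta|\le Ct\ \text{ on }\Theta_S.$$

*Proof.* Let $\mu$ be uniform on $S$. Choose an additive estimator from $n_0$ units with risk at most $t^2/N$, and let $v\in\mathbb R^S$ be its fitted function. The risk bound says that

$$\mathbb E(v-\theta)(v-\theta)^\top\preceq t^2\,\mathrm{Id},\qquad\theta=m|_S.$$

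Hence $|\mathbb Ev-\theta|\le t$. Since $\rho_{n_0}\le1$, also $\mathbb E|v|^2\le CN^2$.

Let $\mathcal E$ be the event that no point is sampled more than $K$ times. Then $\mathbb P(\mathcal E^c)\le N(n_0/N)^{K+1}\le N^{-2}$. For all $e\in[0,1]^S$ and $\theta\in\mathbb R^S$, define

$$M(e,\theta)=\mathbb E_{e,\theta}\big[v\,1\{\mathcal E,\ |v|\le N^2\}\big].$$

For $e$ and $\theta$ in the model, the truncation changes the mean by at most $(\mathbb E|v|^2\,\mathbb P(\mathcal E^c))^{1/2}+\mathbb E|v|^2/N^2\le C$. Thus $|M(e,\theta)-\theta|\le Ct$, and this extends to $\Theta_S$ by continuity.

Conditioning on the covariates shows that $M$ is a polynomial of degree at most $K$ in each $e_x$. At $e_x=0$ no outcome at $x$ is recorded, so $M$ does not depend on $\theta_x$.

Let the $e_x$ be independent and uniform on $[1/4,1]$. By Riesz representation, there is a polynomial $b$ with $\mathbb E[b(e_x)p(e_x)]=p(0)$ for every polynomial $p$ of degree at most $K$. Set

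$$\Phi_x(\theta)=\mathbb E[b(e_x)M_x(e,\theta)].$$

Integrating over $e_x$ first shows that $\Phi_x$ does not depend on $\theta_x$. Since $\mathbb Eb(e_x)=1$ and $b$ is bounded, $|\Phi(\theta)-\theta|\le Ct$ on $\Theta_S$.

Finally, $j\le K$ independent $\mathcal N(\theta_x,1)$ variables can be generated from $\theta_x+K^{-1/2}G_x$ by adding independent noise with covariance $\mathrm{Id}_j-K^{-1}\mathbf 1\mathbf 1^\top$. So $M(e,\cdot)=P_{1/K}f^e$ for a map with $|f^e|\le N^2$. Take $f^0_x=\mathbb E[b(e_x)f^e_x]$. ∎

Parseval's identity for Hermite expansions reads $\sum_j s^j|D^jP_sf^0|^2/j!=P_s|f^0|^2$. It implies

$$|D^jP_sf^0|\le CN^2\qquad\text{for }s\ge1/(2K),\ \ j\le L+1.\tag{5}$$

### A.3 Linearizing on a component

Assume that $\mathcal F$ is convex. Set $\epsilon=N^{-C_1}$, with $C_1$ chosen below, and put $R=\lceil\log_2(N^2/\epsilon)\rceil$ and $u=3R^3$.

**Lemma 8.** *For large $N$, let $\nu$ be a finitely supported law on $\Theta_S$ that satisfies (2), and let $\bar\theta$ be its mean. There is a matrix $A$ with zero diagonal and $|A|\le CN^2$ such that*

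$$\mathbb E_\nu|(\mathrm{Id}-A)(\theta-\bar\theta)|^2\le CN^{2\eta}t^2.$$

*Proof.* Let $U_1,\dots,U_L$ be independent copies of $\theta-\bar\theta$, with covariance $\Sigma$. Put $\lambda=N^{-\eta}$ and $s_l=l/L^2$. Choose $c_1,\dots,c_L$ to solve the Vandermonde system $\sum_lc_ls_l^j=1\{j=1\}$ for $1\le j\le L$. Define

$$T=\bar\theta+\lambda\sum_ls_lU_l,\qquad Z=T+\lambda\sqrt u\sum_ls_lG_l,\qquad\xi=\sum_lc_lU_l.$$

By convexity, $T\in\Theta_S$. The vector $Z-T$ is independent Gaussian noise of variance $\tau^2\le\lambda^2u$. For large $N$ we have $\lambda^2u\le N^{-\eta}\le1/(2K)$.

Let $f=P_{1/K-\tau^2}f^0$, so that $\Phi=P_{\tau^2}f$. Define

$$A=\mathbb E\,Df(Z)=\mathbb E\,D\Phi(T).$$

This matrix has zero diagonal by Lemma 7, and $|A|\le CN^2$ by (5).

*Polynomial approximation.* Apply the Efron–Stein inequality to the independent vectors $U_l+\sqrt uG_l$, and then (2) to each of them. For $h$ as in Theorem 3 with $|h(z)|\le B(1+|z|)^L$, this gives

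$$\operatorname{Var}h(Z)\le3\tau^2\,\mathbb E|\nabla h(Z)|^2+C\sqrt\epsilon B^2N^L.\tag{6}$$

For the last term we used $|Z|\le\sqrt N+\sum_l|G_l|$, which holds for all possible values of the $U_l$.

Let $p$ be the vector polynomial of degree at most $L$ such that $r=f-p$ satisfies $\mathbb ED^jr(Z)=0$ for $0\le j\le L$. Its coefficients are found successively, from the top degree down. By (5) and $\mathbb E|Z|^j\le CN^{j/2}$, they are bounded by a power of $N$ that does not depend on $C_1$.

We now iterate the Poincaré inequality, as in higher-order concentration (Adamczak and Wolff, 2015). Applying (6) to every entry of $D^jr$ gives

$$\mathbb E|D^jr(Z)|^2\le3\tau^2\,\mathbb E|D^{j+1}r(Z)|^2+\sqrt\epsilon N^{C_2},\qquad0\le j\le L,$$

where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$. Since $D^{L+1}r=D^{L+1}f$, we obtain

$$\mathbb E|r(Z)|^2\le CN^{4-\eta(L+1)}+C\le C.$$

*Cancellation.* Let $\Lambda$ be the cumulant generating function of $U_1$. By independence and the choice of the $c_l$, as $z\to0$,

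$$\mathbb E[\xi e^{z\cdot Z}]=\mathbb Ee^{z\cdot Z}\sum_lc_l\nabla\Lambda(\lambda s_lz)=\mathbb Ee^{z\cdot Z}\big(\lambda\Sigma z+O(|z|^{L+1})\big).$$

Comparing Taylor coefficients through degree $L$ gives the exact identity

$$\mathbb E[p(Z)\xi^\top]=\lambda\,\mathbb E[Dp(Z)]\,\Sigma=\lambda A\Sigma.$$

We also have $\mathbb E[T\xi^\top]=\lambda\Sigma$ and $\mathbb E[\Phi(T)\xi^\top]=\mathbb E[f(Z)\xi^\top]$. Hence

$$\lambda(\mathrm{Id}-A)\Sigma=\mathbb E\big[(T-\Phi(T)+r(Z))\,\xi^\top\big].$$

Multiply on the right by $(\mathrm{Id}-A)^\top$, take traces and apply the Cauchy–Schwarz inequality. With $q=\operatorname{tr}[(\mathrm{Id}-A)\Sigma(\mathrm{Id}-A)^\top]$, the result is $\lambda q\le Ct\,(q\sum_lc_l^2)^{1/2}$. Thus $q\le CN^{2\eta}t^2$. ∎

### A.4 Proof of Theorem 2(c)

Since $\ell(S)\le N$, we may assume that $N$ is large. Fix a finitely supported prior on $\Theta_S$ and compute $J$ from $Y$ as in Theorem 3.

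If the selected component satisfies (2), use the matrix $A$ of Lemma 8 and $a=(\mathrm{Id}-A)\bar\theta$. Otherwise use $a=0$ and $A=0$. The second case has probability at most $1/N$ and loss at most $N$. The Bayes risk is therefore at most $CN^{2\eta}t^2$.

These actions lie in a compact convex set that does not depend on the prior. The loss is convex in the action, so randomization can be removed by averaging. Measurable rules with values in this set form a weak-* compact convex set, on which the risk at each $\theta$ is convex and lower semicontinuous. Sion's minimax theorem gives $\ell(S)\le CN^{2\eta}t^2$.

Finally, $t^2\le2N^\eta\Pi_N$ and $\Pi_N$ is nondecreasing. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Theorem 2(a)

We use a leave-one-out argument in the style of Haussler et al. (1994). For each set $S$ of at most $n$ points, fix a rule $(a^S,A^S)$ with risk at most $\ell_n+\delta$.

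Let $S_0=\{X_1,\dots,X_{n-1}\}$, and keep one outcome for each of its points. Define at most $n$ features, $f_0$ and $(f_y)_{y\in S_0}$, as follows.

- For $x\in S_0$, put $f_0(x)=0$ and $f_y(x)=1\{x=y\}$.
- For $x\notin S_0$, let $S=S_0\cup\{x\}$ and give $x$ an artificial outcome, uniform on $[-1,1]$. Run the rule for $S$, and put $f_0(x)=a^S_x$ and $f_y(x)=A^S_{xy}$.

Consider the approximation $f_0+\sum_ym(y)f_y$ at an independent point $X_n\sim\mu$. It is exact if $X_n\in S_0$. Otherwise its error is the $X_n$ coordinate of $\theta-a^S-A^S\theta$, where $S=\{X_1,\dots,X_n\}$ and $\theta=m|_S$.

The uniform density on $[-1,1]$ is at most ten times the $\mathcal N(\theta_x,1)$ density whenever $|\theta_x|\le1$. So the mean squared error is at most ten times what it would be with a real outcome at $X_n$. By exchangeability of $X_1,\dots,X_n$, it is at most $10(\ell_n+\delta)/n$. Let $\delta\to0$. ∎

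### B.2 Proof of Theorem 2(b)

We may assume that $n$ is large. Let $R=\lceil\log_2n\rceil$, and form $2R$ folds of size $n'=\lfloor n/(2R)\rfloor$.

We define $\tilde m$ in stages, using two fresh folds in each. Let $B$ be the part of the support of $\mu$ on which $\tilde m$ is not yet defined. Put $p=\mu(B)$ and $k=\lfloor c_0n'p/\log^2n\rfloor$, where $c_0$ is a small constant. If $k=0$, set $\tilde m=0$ on $B$ and stop. Otherwise proceed as follows.

**Learning features.** In the first fold, take the first $k$ units with $X_i\in B$ and $W_i=1$. By the binomial Chernoff bound, they exist with probability at least $1-1/n$. Their covariates are then independent draws from the law $\mu'\propto e1_B\mu$, and $1_B\mu\le4p\mu'$.

Apply a feature learner with risk at most $w_k^2+1/k$ to obtain $V$. If there are too few units, set $V=\{0\}$. Let $\phi$ be an orthonormal basis of $V$ in $L_2(1_B\mu)$, and decompose $m=\phi^\top\beta+r$ orthogonally on $B$. Then $|\beta|\le1$ and

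$$\mathbb E\|r1_B\|_\mu^2\le4p\,\Omega_n/k+1/n\le C\Omega_n\log^2n/n'.\tag{7}$$

**Removing high leverage.** We use outlier removal, as in Dunagan and Vempala (2004). For $D\subset B$, put $\Sigma_D=\mathrm{Id}/n+\int_D\phi\phi^\top d\mu$. Starting from $D=B$, remove points one at a time for as long as some $x\in D$ has

$$\phi(x)^\top\Sigma_D^{-1}\phi(x)>\vartheta:=2k\log(n+1)/p.$$

Each removal multiplies $\det\Sigma_D$ by at most $e^{-\vartheta\mu(x)}$. In total, the determinant can fall by a factor of at most $(n+1)^k$. The removed mass is therefore at most $p/2$. The next stage works on $B\setminus D$, so the procedure stops after at most $R$ stages.

**Least squares.** Let $\hat{\mathbb P}$ denote the sum over units of the second fold with $X_i\in D$ and $W_i=1$, divided by $n'$. Put $\hat\Sigma=\mathrm{Id}/n+\hat{\mathbb P}\phi\phi^\top$.

The matrix Chernoff inequality (Tropp, 2012) concerns independent positive semidefinite $k\times k$ matrices of operator norm at most $b$. If their sum has mean $\succeq a\,\mathrm{Id}$, then the sum is $\succeq(a/2)\mathrm{Id}$ except with probability $ke^{-a/(8b)}$. Apply it to $\Sigma_D^{-1/2}\hat\Sigma\Sigma_D^{-1/2}$, with $a=1/4$ and $b=(1+\vartheta)/n'$. For small $c_0$, we get $\hat\Sigma\succeq\Sigma_D/8$ with probability at least $1-1/n$.

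If this event fails, set $\tilde m=0$ on $D$. Otherwise set $\tilde m=\phi^\top\hat\Sigma^{-1}\hat{\mathbb P}(\phi Y)$ on $D$, so that

$$\tilde m-m=\phi^\top\hat\Sigma^{-1}\big(\hat{\mathbb P}(\phi r)-\beta/n\big)-r+\phi^\top\hat\Sigma^{-1}\hat{\mathbb P}(\phi\varepsilon).$$

The first term has squared $L_2(1_D\mu)$ norm at most $16(\hat{\mathbb P}r^2+1/n)$. With $z=\int_Dg\phi\,d\mu$, the integral of the last term against $g$ has conditional mean zero and variance at most

$$z^\top\hat\Sigma^{-1}z/n'\le8z^\top\Sigma_D^{-1}z/n'\le8\|g1_D\|_\mu^2/n'.$$

Together with (7), and with $0/0=0$, this gives

$$\mathbb E\,\frac{\big(\int_Dg(\tilde m-m)\,d\mu\big)^2}{\|g1_D\|_\mu^2}\le C\,\Omega_n\frac{\log^2n}{n'}.$$

The same bound holds on the final region, whose mass is at most $\log^2n/(c_0n')$. The regions are disjoint and $\|g\|_\mu\le1$. By the Cauchy–Schwarz inequality, the total squared error is at most the sum of these ratios, of which there are at most $R+1$. Its mean is at most $C\Omega_n\log^4n/n$. ∎

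## Appendix C: Proofs for Section 3

Let $B$ be a matrix whose rows are indexed by $S$ and have norm at most one. Put $Q=(\mathrm{Id}+BB^\top)^{-1}$. Then $Q_{xx}\ge1/2$, and both $Q$ and $QB$ are contractions. The matrix $A=\mathrm{Id}-\operatorname{diag}(Q)^{-1}Q$ has zero diagonal. Taking $a=(\mathrm{Id}-A)\hat\theta$ for any estimator $\hat\theta(Y)$ shows that

$$\ell(S)\le4\sup_{\theta\in\Theta_S}\mathbb E|Q(\hat\theta-\theta)|^2.\tag{8}$$

### C.1 Proof of Proposition 4

**Upper bound.** Let $|S|\le n$. Let the columns of a matrix $M$ be dictionary elements that form a Euclidean $n^{-1/2}$-net of the dictionary on $S$. At most $n^C$ columns are needed.

We use the dual formula for the factorization norm (Lee et al., 2008). It says that $M=BB'$, where the rows of $B$ have norm at most one and the columns of $B'$ have norm at most

$$\Gamma=\max_{p,q}\big\|\operatorname{diag}(p)^{1/2}M\operatorname{diag}(q)^{1/2}\big\|_{\rm trace}.$$

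The maximum is over probability vectors. By (i), the singular values of each such matrix satisfy $\sum_{j>k}\sigma_j^2\le Ck^{-2\alpha}$, and $\sigma_1\le1$. Hence $\sigma_j\le Cj^{-1/2-\alpha}$ and $\Gamma\le Cn^{(1/2-\alpha)_+}\log n$.

Let $\hat\theta$ minimize $|Q(Y-\theta)|$ over $\Theta_S$. Then $|Q(\hat\theta-\theta)|^2\le2\langle G,Q^2(\hat\theta-\theta)\rangle$. The columns of $Q^2M$ have norm at most $\Gamma$, so the Gaussian maximal inequality bounds the expectation by $C(\Gamma\sqrt{\log n}+1)$. Now apply (8) and Theorem 2(a,b).

**Lower bound.** A one-dimensional submodel handles $\alpha\ge1/2$. Suppose that $0<\eta<1/2-\alpha$, take $S$ and $\phi$ from (ii), and use the notation of Section A.2.

Let $k=\lceil N^{1/2-\alpha+\eta}\rceil$. Let $\phi_1,\dots,\phi_k$ be independent copies of $\phi$, and let $s_1,\dots,s_k$ be independent of them and of each other, uniform on $[-1,1]$. Choose a polynomial $q$ with $\mathbb E[q(s_1)p(s_1)]=p'(0)$ for all $p$ of degree at most $L$. With $\Sigma=\mathbb E\phi\phi^\top$, put

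$$\theta=\frac1k\sum_ls_l\phi_l\in\Theta_S,\qquad\xi=\sum_lq(s_l)\Sigma^{-1}\phi_l.$$

Then $\mathbb E\langle\xi,\theta\rangle=N$ and $\mathbb E|\xi|^2\le CkN^{1+2\alpha}$.

In the $l$th term of $\mathbb E\langle\xi,\Phi(\theta)\rangle$, expand to order $L$ in $s_l$ around $\theta^{(l)}=\theta-s_l\phi_l/k$. Only the linear term of the Taylor polynomial survives integration against $q$. Since $\theta^{(l)}$ is independent of $\phi_l$, that term equals $k^{-1}\mathbb E\operatorname{tr}D\Phi(\theta^{(l)})=0$. By (5) and $|\phi_l|/k\le CN^{-\eta}$, the remainders sum to at most $CkN^{5/2+\alpha-\eta(L+1)}=o(1)$.

Therefore

$$N-o(1)\le\mathbb E\langle\xi,\theta-\Phi(\theta)\rangle\le Ct\sqrt{kN^{1+2\alpha}}.$$

This gives $\rho_{n_0}\ge cN^{-1/2-\alpha-\eta}$ for large $N$. The claim follows because $\rho_n$ is nonincreasing and $\eta$ is arbitrarily small. ∎

### C.2 Proof of Corollary 5

Both dictionaries have polynomial covering numbers in the supremum norm.

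For the Walsh dictionary, (i) holds with the span of the first $k$ functions. For (ii), let $N$ be a power of two and take one point in each dyadic interval of length $1/N$. Let $\phi=N^{-\alpha}\chi_j$, with $j$ uniform on $\{1,\dots,N\}$.

For the ReLU dictionary, constants may depend on $d$.

**Condition (i).** We follow an idea of Matoušek (1996). Let $\mu'$ be the average of $\mu$ and the uniform law on the ball of radius $4\sqrt d$ about the origin. Halfspaces have shatter function of order $d$, so by the packing lemma they have an $h$-net of size $O(h^{-d})$ in $L_1(\mu')$ (Matoušek, 1999, Lemma 5.14).

Let $H_0$ be the net element for $H=\{\omega\cdot x>b\}$. Suppose that $x\in[0,1]^d$ lies in $H\triangle H_0$, at distance $\delta$ from $\partial H$. In the ball of radius $3\sqrt d$ about $x$, the side of $\partial H$ that contains $x$ occupies a fraction at least $1/2+c\delta$. The corresponding side of $\partial H_0$ occupies at most half. Hence $\delta\le Ch$.

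It follows that $(\omega\cdot x-b)1_{H_0}(x)$ approximates $(\omega\cdot x-b)_+$ to within $Ch^{3/2}$ in $L_2(\mu)$. These approximants span a space of dimension $O(h^{-d})$, which proves (i).

**Condition (ii).** Let $S$ be a cubic grid with spacing $h$ and $N=h^{-d}$ points. Let $\varphi(z)=(d^{-1/2}-|z|)_+$ and

$$\phi(x)=c\,h\,\varphi\big((\omega\cdot x-b)/h\big),$$

with $\omega$ uniform on the sphere and $b$ uniform on $[-\frac32\sqrt d,\frac32\sqrt d]$. This is a second difference of ReLU units, so it lies in $\mathcal F$ for small $c$ and $h$. It is nonzero at $O(Nh)$ grid points, whence $|\phi|^2\le CNh^3$.

For $v\in\mathbb R^S$, let $\hat v(z)=\sum_xv_xe^{iz\cdot x}$. Plancherel's identity in $b$, followed by a change from polar coordinates, gives

$$\mathbb E(v\cdot\phi)^2=c'h^4\int_{\mathbb R^d}|\hat\varphi(h|z|)|^2\,|z|^{1-d}\,|\hat v(z)|^2\,dz.$$

The first zero of $\hat\varphi$ is at $2\pi\sqrt d$, so $\hat\varphi(h|z|)$ is bounded below on $[-\pi/h,\pi/h]^d$. Restricting the integral to this cube yields $\mathbb E(v\cdot\phi)^2\ge c''h^3|v|^2$. ∎

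### C.3 Proof of Proposition 6

Let $\Gamma=N^{1/40}$ and $k=\lceil\Gamma^5\rceil$. For large $N$ there are unit vectors $b_1,\dots,b_N\in\mathbb R^k$ such that:

- $|b_i\cdot b_j|\le\Gamma^{-2}$ for $i\ne j$;
- for every unit vector $v$, at most $N/(2\Gamma^2)$ indices have $|b_i\cdot v|\le\Gamma^{-5}$.

Independent uniform vectors have both properties with probability tending to one. The first fails with probability at most $2N^2e^{-\Gamma/2}$. For the second, each slab has probability $O(\Gamma^{-5/2})$, and the Vapnik–Chervonenkis bound makes the uniform deviation over slabs $O_P(\sqrt{k/N})$.

Let $B$ have rows $b_i$, and let $H$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. The class is

$$\mathcal F=\big\{\tfrac12(BB^\top+\Gamma H)\beta:\ \|\beta\|_1\le1\big\}.$$

**The RKHS radius.** Let $V$ have dimension $N/2$. The mean squared distance of the columns of $\frac12(BB^\top+\Gamma H)$ from $V+\operatorname{range}(B)$ is at least $\Gamma^2(N/2-k)/(4N)\ge\Gamma^2/16$.

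On the other hand, a kernel matrix with diagonal at most one has trace at most $N$. Its ball of radius $r$ therefore lies within distance $\sqrt2r$ of the span of its leading $N/2$ eigenvectors. If this ball contains $\mathcal F$, then $r\ge c\Gamma$.

**The additive risk.** By Theorem 2(a,b), it suffices to show that $\ell(S)\le C$ for every $S$. Apply (8) with $B_S$, the rows of $B$ indexed by $S$. For an estimate $\hat\beta$ in the $\ell_1$ ball, with $\delta=\hat\beta-\beta$,

$$|Q(\hat\theta-\theta)|\le1+\tfrac12\Gamma|H_S\delta|.$$

If $|S|\le N/\Gamma^2$, take $\hat\beta=0$. Then $|H_S\delta|\le1/\Gamma$.

Otherwise the least singular value of $B_S$ is at least $\Gamma^{-5}\sqrt{N/(2\Gamma^2)}=\Gamma^{14}/\sqrt2$. So $2B_S^+Y$ estimates $B^\top\beta$ with mean squared error at most $C\Gamma^{-28}(\Gamma^2+k)\le C\Gamma^{-2}$. Choose $\hat\beta$ in the $\ell_1$ ball so that $B^\top\hat\beta$ is closest to this estimate. The bound on the inner products gives $|\delta|^2\le|B^\top\delta|^2+4\Gamma^{-2}$. Hence $\mathbb E|H_S\delta|^2\le\mathbb E|\delta|^2\le C\Gamma^{-2}$, as required. ∎
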